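# The Exact Approximation Threshold for Profit Maximization with Competing Products in Online Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that promotes several products by word of mouth has to divide one seeding budget among them. If the products spread independently, this is the Profit Maximization with Multiple Adoptions (PM²A) problem, whose best approximation ratio is $1-1/e$. However, products of one company often compete for the same users, and Chen et al. [7] left this case open.

In this paper, owning some products may lower the probability of adopting another by any amount. We give a number $\tau$, depending only on which bundles of products are free of competition, such that a randomized polynomial-time algorithm achieves the ratio $\tau-\varepsilon$ and achieving $\tau+\varepsilon$ is NP-hard. The hardness holds whenever competition is mutual, and for every rule with two products. The value $1/\tau$ exceeds the fractional chromatic number of the conflicts by at most $1/(e-1)$. If $q$ products compete pairwise, however weakly, then $\tau=1/(q+\frac1{e-1})$. The optimal ratio is attained without ever launching competing products together. We also determine the threshold under pure competition when the company may use $h$ launch dates.

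## 1. Introduction

Viral marketing gives a product to a few users of a social network and relies on them to pass it on. Kempe et al. [11] formulated the choice of these users as the *Influence Maximization* (IM) problem. Under the *Independent Cascade* (IC) model, the expected spread is monotone and submodular. Greedy seeding therefore achieves the ratio $1-1/e-\varepsilon$, and no better constant is possible unless P = NP [9].

A company seldom has only one product. In the PM²A problem of Zhang et al. [20], $q$ products with different activation costs and profits share one budget. Chen et al. [7] obtained the ratio $1-1/e-\varepsilon$ for it under the IC model. They split the network into $q$ independent copies, which requires that the products do not affect each other, and they proposed competing products as future work.

Competition is common within a product line. A user who has bought the basic phone is less likely to buy the premium one, and so less likely to recommend it. Seeding a cheap product can then lower the total profit, which is neither monotone nor submodular. This raises the question: *how well can the budget be allocated when the products compete?*

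In this paper, we answer the question exactly. Call a bundle *compatible* if its products do not affect each other. One safe strategy is to promote a single compatible bundle and give up all other products. We show that, in the worst case, no polynomial-time algorithm does better.

Our contributions are the following.

- We define a number $\tau$ from the family of compatible bundles and give a $(\tau-\varepsilon)$-approximation algorithm (Theorem 1).
- We prove that the ratio $\tau+\varepsilon$ is NP-hard for a class of adoption rules that includes all mutual competition (Theorem 2). The strength of competition plays no role. If one of two products lowers the adoption probability of the other by one percent, the threshold already drops from $0.632$ to $0.387$.
- We show that $\chi\le 1/\tau\le\chi+\frac1{e-1}$, where $\chi$ is the fractional chromatic number of the conflicts, and evaluate $\tau$ for perfect conflict graphs. With a separate budget for each product, the threshold is exactly $(1-1/e)/\chi$.
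- We show that timing can recover the loss. If each user adopts at most one product, $h$ launch dates give exactly the threshold of a market in which each user may adopt $h$ products (Theorem 3).

**Related works.** The Reverse Influence Sampling (RIS) technique [6, 18] made the IM problem practical, and nearly linear running time is now known for every seed budget [17, 21]. Several products with independent diffusions are treated in [7, 12, 20]. Most work on competition takes the side of one product against fixed rivals [5, 19], or divides seeds fairly among rivals [13]. Lu et al. [14] introduced the two-product Com-IC model, which allows any degree of competition, and gave algorithms for its complementary range.

The closest work is by Banerjee et al. [3], who maximize the welfare from competing items with separate budgets. Their general problem, in which some items may be seeded beforehand, has no constant-factor approximation. Without prior seeds they obtain the ratio $(1-1/e)/q$ by promoting a single item. To our knowledge, no matching lower bound was known for any fixed number $q\ge2$ of competing products.

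Our reduction builds on three earlier ideas. The first is Feige's partition system for maximum coverage [9]. The second is the hardness of covering positive examples while avoiding negative ones, due to Feldman et al. [10]; Tong et al. [19] use a related covering problem for multiple cascades. The third is the use of geometrically spaced profits in assortment optimization, where cheap products divert buyers from expensive ones [1, 4].

**Organization.** Section 2 gives the model and the problem. Section 3 defines $\tau$ and explains the key ideas. Sections 4 and 5 present the algorithm and the matching hardness. Section 6 treats launch dates, and Section 7 concludes. All proofs are in the appendix.

## 2. Problem Formulation

A social network is a digraph $G=(V,E)$ with $n$ nodes and a propagation probability $p(u,v)$ on each edge. The products are $[q]=\{1,\dots,q\}$. For a vector $w$, we write $w(A)=\sum_{i\in A}w_i$.

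### 2.1 Diffusion Model

An *adoption rule* gives a rational number $a_i(A)\in[0,1]$ for each product $i$ and each $A\subseteq[q]\setminus\{i\}$. We require that $a_i(A)$ is nonincreasing in $A$ and that $\alpha_i:=a_i(\emptyset)>0$. Given seed sets $S=(S^{(1)},\dots,S^{(q)})$, the diffusion runs as follows.

1. At timestamp 1, every node of $S^{(i)}$ adopts product $i$.
2. If $u$ adopts $i$ at timestamp $t$, each edge $(u,v)$ transmits $i$ with probability $p(u,v)$. In that case $v$ is *exposed* to $i$ at timestamp $t+1$.
3. A node that does not own $i$ considers it once, at its first exposure. It adopts $i$ with probability $a_i(A)$, where $A$ is the set it owns at that moment. Simultaneous exposures are considered in a uniformly random order of the products. Adoptions are permanent.

Different edges use independent coins. The coins of one edge for different products may be independent, as in [7], or identical, as in [14]. Our results hold in both cases.

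### 2.2 Problem Definition

**Definition 1 (Profit Maximization with Competing Products, PMCP).** Fix $q$ and an adoption rule. The input is a network, a budget $B$, and a cost $c_i>0$ and profit $p_i>0$ for each product. Let $\rho(S)$ be the expected total profit, where each adoption of $i$ earns $p_i$. The problem is to maximize $\rho(S)$ subject to $c(S):=\sum_i c_i|S^{(i)}|\le B$. The optimum is denoted by $\mathit{OPT}$.

**Definition 2.** A bundle $A\subseteq[q]$ *harms* its member $i$ if $a_i(A\setminus\{i\})<\alpha_i$. It is *compatible* if it harms no member, and $\mathcal F$ denotes the family of compatible bundles. A *conflict* is a minimal incompatible bundle. The rule is *orderable* if the products can be numbered so that every conflict harms its lowest-numbered member.

The family $\mathcal F$ contains all singletons and is closed under subsets. A rule is orderable if competition is *mutual*, meaning that every conflict harms all its members. Every rule with two products is also orderable. The following examples are therefore covered.

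- The rule $a_i\equiv1$ gives the PM²A problem.
- If each user adopts at most $b$ products, then $\mathcal F$ is $\mathcal F_b:=\{A:|A|\le b\}$. The case $b=1$ is *pure competition*.
- Take any family of bundles that contains the singletons and is closed under subsets, such as the bundles within a spending limit. Let $a_i(A)=1$ if $A\cup\{i\}$ is in the family, and let $a_i(A)$ be a constant below 1 otherwise. Then $\mathcal F$ is that family.
- For $q=2$ we get the competitive range of Com-IC [14]. That model breaks ties differently, but our proofs do not use tie-breaking when $q=2$.

Forbidding incompatible gifts to a single seed changes none of our results, because the solutions we construct never make them.

## 3. Key Ideas for Solving the PMCP Problem

### 3.1 Reformulation of the Problem

Let $\sigma_i(T)$ be the expected spread of product $i$ when it is seeded at $T$ and no other product is launched.

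**Lemma 1.** *For every $S$, we have $\rho(S)\le\sum_i p_i\sigma_i(S^{(i)})$. Equality holds if $\{i:S^{(i)}\neq\emptyset\}$ is compatible.*

Suppose that product $i$ accounts for a share $w_i$ of this upper bound and a share $\beta_i$ of the cost of an optimal solution. With $x_i$ times as many seeds, the greedy algorithm recovers a fraction $1-e^{-x_i}$ of that product's share. Dropping some products frees budget for the others. This suggests the following game.

**Definition 3.** Let $\Delta$ be the set of probability vectors on $[q]$. For $w,\beta\in\Delta$, put
$$\Gamma(w,\beta)=\sup\Big\{\sum_i w_i(1-e^{-x_i}) : x\ge0,\ \operatorname{supp}x\in\mathcal F,\ \sum_i\beta_ix_i\le1\Big\},$$
$$\tau=\tau(\mathcal F)=\inf_{w,\beta\in\Delta}\Gamma(w,\beta).$$

The *fractional chromatic number* $\chi$ is the minimum of $\sum_{A\in\mathcal F}\lambda_A$ over $\lambda\ge0$ with $\sum_{A\ni i}\lambda_A=1$ for every $i$. Let $\omega\ge1$ be the largest number of products of which every two form a conflict.

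**Proposition 1.**
$$\max\Big\{\frac{\chi}{1-e^{-\chi}},\ \omega+\frac1{e-1}\Big\}\le\frac1\tau\le\chi+\frac1{e-1}.$$

### 3.2 Framework for Determining the Threshold

The threshold is established in two steps.

- **Achieve $\tau$.** We estimate the functions $\sigma_i$ by the RIS technique. We then optimize over compatible bundles and divisions of the budget.
- **Rule out more than $\tau$.** We build a network with one level of customers per product. On a hard instance, any seeds that win a noticeable share of their own level also touch almost every route of the more profitable products. A long chain of relays turns this contact into almost complete blocking, even if competition is weak. The products that earn anything then form a compatible bundle, and each obeys the curve $1-e^{-x}$.

The second step is the main one. It must allow any product to be seeded at any node, including seeds whose only purpose is to block other blockers.

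## 4. Algorithm and Its Analysis

### 4.1 Estimation of $\sigma_i$

Draw the edge coins for product $i$ in advance, and call an edge *live* if it would transmit $i$. Give each node $v$ a uniform threshold $\xi_{v,i}\in[0,1]$, so that it adopts $i$ on consideration exactly when $\xi_{v,i}\le a_i(A)$. A path is *$i$-open* if its edges are live and all its nodes after the first satisfy $\xi_{v,i}\le\alpha_i$.

A random *reverse reachable* (RR) set for $i$ consists of the nodes that have an $i$-open path to a uniformly random node. Given $\theta$ independent RR sets, let $\hat\sigma_i(T)$ be $n$ times the fraction of them that meet $T$. This function is monotone and submodular.

**Lemma 2.** *Let $0<\varepsilon<1$, $l>0$ and $\theta\ge3n\varepsilon^{-2}\ln(4qn^{l+1})$. With probability at least $1-n^{-l}$, we have $|\hat\sigma_i(T)-\sigma_i(T)|\le\varepsilon\sigma_i(T)$ for all $i$ and all $T\subseteq V$.*

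### 4.2 Greedy Algorithm on Compatible Bundles

**Algorithm 1: Compatible Bundle Greedy**

**Input:** a PMCP instance, $0<\varepsilon<1$ and $l>0$.
**Output:** seed sets of cost at most $B$.

1. Generate $\theta$ RR sets for each product, with $\theta$ as in Lemma 2.
2. For each $i$ and each $0\le k\le n$, compute a set $Z_{i,k}$. If $k\le1/\varepsilon$, maximize $\hat\sigma_i$ over sets of size at most $k$ by enumeration. Otherwise take the first $k$ nodes chosen by the greedy algorithm for $\hat\sigma_i$.
3. Among all $(k_1,\dots,k_q)\in\{0,\dots,n\}^q$ with compatible support and $\sum_ic_ik_i\le B$, find one maximizing $\sum_ip_i\hat\sigma_i(Z_{i,k_i})$.
4. Return $(Z_{1,k_1},\dots,Z_{q,k_q})$.

**Theorem 1.** *For every fixed adoption rule and fixed $\varepsilon$, Algorithm 1 runs in polynomial time. With probability at least $1-n^{-l}$, it returns a $(\tau-4\varepsilon)$-approximate solution.*

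## 5. Hardness and Its Analysis

### 5.1 A Two-Sided Coverage Problem

A *Label Cover* instance consists of a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Its value is the largest fraction of edges with $\pi_{uv}(\ell(u))=\ell(v)$ under a labeling $\ell$.

We use the following consequence of the PCP and parallel repetition theorems [2, 16], in the regular form of [9]. For every $\eta>0$, it is NP-hard to distinguish value 1 from value at most $\eta$, on instances whose degrees and alphabet sizes are constants depending on $\eta$.

For lists $\mathcal H^+,\mathcal H^-$ of subsets of a set $X$, let $f^+(T)$ and $f^-(T)$ be the fractions of their members that meet $T$.

**Lemma 3.** *For every $\delta\in(0,1)$ there are constants $\eta,d>0$ with the following property. From a Label Cover instance as above, with $k=|U|$, one can construct in polynomial time a set $X$ and lists $\mathcal H^+,\mathcal H^-$ of subsets of size at most $d$ such that:*

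*(a) Every $x\in X$ lies in at most a fraction $d/k$ of the members of each list.*

*(b) If the value is 1, some $T$ with $|T|=k$ has $f^+(T)=1$ and $f^-(T)\le\delta$.*

*(c) If the value is at most $\eta$, every $T\subseteq X$ satisfies*
$$f^+(T)\le1-e^{-|T|/k}+\delta,\qquad\text{and}\qquad f^+(T)\ge\delta\ \Rightarrow\ f^-(T)\ge1-\delta.$$

The first bound in (c) is Feige's [9], and the second is a form of the hardness in [10]. We need both for the same instance, together with (a), so we give a direct proof.

### 5.2 Construction of the Network

Fix an orderable rule, numbered as in Definition 2, and put $\alpha=\min_i\alpha_i$. Fix $\delta$, and take $\eta,d$ from Lemma 3. Choose the following constants in order.

1. Vectors $w,\beta\in\Delta$ with positive rational entries and $\Gamma(w,\beta)\le\tau+\delta$. Write $\beta_{\min}=\min_i\beta_i$.
2. A number $\gamma\in(0,1)$ such that, for every conflict $C$ with $i=\min C$,
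$$\gamma\le\frac{\alpha^q}{q!}\Big(1-\frac{a_i(C\setminus\{i\})}{\alpha_i}\Big).$$
3. An integer $L\ge1$ with $(1-\gamma)^L\le\delta$.
4. An integer $N\ge(L+2)/(\delta\alpha^{L+2})$. Put $D=L+1+N^q$.
5. An integer $M\ge q^3dD/(\delta\beta_{\min})$.

Given a Label Cover instance with $k=|U|$, set
$$p_i=\frac{w_i}{\alpha_i^{L+2}N^i},\qquad c_i=\frac{\beta_i}{M^i},\qquad B=k.$$

For each $i$, take $M^i$ disjoint copies of the instance, which preserves its value. Apply Lemma 3 to obtain $X_i$, $\mathcal H_i^\pm$ and $f_i^\pm$, with parameter $k_i=M^ik$. Note that $c_ik_i=\beta_iB$. The elements of the disjoint sets $X_1,\dots,X_q$ become nodes with no incoming edges.

A *chain of level $i$* has a type
$$(H_i^+,H_{i+1}^-,\dots,H_q^-)\in\mathcal H_i^+\times\mathcal H_{i+1}^-\times\dots\times\mathcal H_q^-.$$
It consists of a directed path $z_0\to z_1\to\dots\to z_L$ and $N^i$ *leaves*, each receiving an edge from $z_L$. Every node of $H_i^+$ has an edge to $z_0$. Every node of $H_{i+1}^-\cup\dots\cup H_q^-$ has an edge to each of the *relays* $z_1,\dots,z_L$. All edges have probability 1.

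Each level has $Q$ disjoint chains, with all types equally frequent. Here $Q$ is a polynomially bounded common multiple of the numbers of types, chosen so that
$$\delta Q\ge DkM^q/\beta_{\min}+\sum_i|X_i|.$$

**Lemma 4.** *If the Label Cover value is 1, then $\mathit{OPT}\ge(1-q\delta)Q$.*

**Lemma 5.** *If the value is at most $\eta$, then $\mathit{OPT}\le\big(\Gamma(w,\beta)+(2q+3)\delta\big)Q$.*

### 5.3 Putting It All Together

**Theorem 2.** *For every orderable rule and every $\varepsilon>0$, there are fixed costs and profits for which PMCP is NP-hard to approximate within $\tau+\varepsilon$. This holds on acyclic networks with all propagation probabilities equal to 1. A randomized polynomial-time algorithm with this ratio would imply NP = RP.*

Thus $\tau$ is the approximation threshold. The same construction settles the version with separate budgets, where the constraints are $|S^{(i)}|\le k_i$ for given $k_i$.

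**Corollary 1.** *For every orderable rule, the threshold with separate budgets is $(1-1/e)/\chi$.*

Table 1 lists some values obtained from Proposition 1. The fourth row uses $\chi=\omega$ for perfect graphs, and the last uses $\chi(\mathcal F_b)=q/b$.

**Table 1.** Approximation thresholds for orderable rules.

| Conflicts | Shared budget | Separate budgets |
|---|---|---|
| None | $1-1/e$ | $1-1/e$ |
| Two competing products | $\frac{e-1}{2e-1}\approx0.387$ | $\frac{1-1/e}{2}\approx0.316$ |
| All pairs among $q$ products | $1/(q+\frac1{e-1})$ | $(1-1/e)/q$ |
| The edges of a perfect graph | $1/(\omega+\frac1{e-1})$ | $(1-1/e)/\omega$ |
| At most $b\le q$ adoptions per user | between $1/(\frac qb+\frac1{e-1})$ and $\frac bq(1-e^{-q/b})$ | $(1-1/e)\,b/q$ |

## 6. Launch Dates under Pure Competition

In this section each user adopts at most one product, every $\alpha_i$ equals 1, and the seed sets are disjoint. The company also chooses a launch timestamp for each product, using at most $h\le q$ distinct timestamps. When product $i$ is launched, each node of $S^{(i)}$ that owns nothing adopts it.

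**Theorem 3.** *With $h$ launch dates, the ratio $\tau(\mathcal F_h)-\varepsilon$ is achievable in randomized polynomial time, and the ratio $\tau(\mathcal F_h)+\varepsilon$ is NP-hard. In particular, $q$ dates restore the threshold $1-1/e$.*

The hard instances use widely spread profits. For large $q$ this cannot be avoided.

**Proposition 2.** *Let $R=\max_ip_i/\min_ip_i$. For any $h$, spending the whole budget on the best single product, with greedy seeds, achieves the ratio $(1-2\varepsilon)/(3+\ln R)$ with high probability.*

## 7. Conclusion

We determined the approximation threshold of profit maximization with competing products for every orderable adoption rule. It depends on which products compete and not on how strongly. It is attained by promoting a compatible bundle, and under pure competition it rises back to $1-1/e$ as launch dates are added.

Two cases remain open. The first is rules that are not orderable, such as one-way competition around a cycle. Theorem 1 applies to them, but we have no matching lower bound. The second is the Linear Threshold model, to which our reduction does not apply.

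## Appendix A. Proof of Some Conclusions

**Proof of Lemma 1.** Fix all coins and thresholds as in Section 4.1. If product $i$ is launched alone, its adopters are exactly the ends of $i$-open paths from $S^{(i)}$. If other products are present, every adopter is still the end of such a path, since $a_i(A)\le\alpha_i$. This proves the inequality.

Suppose the launched bundle $A$ is compatible. A node considering $i$ owns some $A'\subseteq A\setminus\{i\}$, and $\alpha_i\ge a_i(A')\ge a_i(A\setminus\{i\})=\alpha_i$. So each product spreads as if it were alone. ∎

**Proof of Proposition 1.** The function $(e^x-1)/x$ is increasing, so for $0<b\le1$,
$$\frac1{1-e^{-1/b}}=1+\frac1{e^{1/b}-1}\le1+\frac b{e-1}.$$
Fix $w,\beta$ and $A\in\mathcal F$. Take $x_i=1/\beta(A)$ on $A$, or let $x_i\to\infty$ if $\beta(A)=0$. This gives
$$w(A)\le\Gamma(w,\beta)\Big(1+\frac{\beta(A)}{e-1}\Big).$$
Multiply by an optimal $\lambda_A$ and sum over $A$. Since $\sum_A\lambda_Aw(A)=\sum_A\lambda_A\beta(A)=1$, we obtain $1\le\Gamma(w,\beta)(\chi+\frac1{e-1})$. This is the upper bound on $1/\tau$.

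Since $\mathcal F$ is closed under subsets, the equalities defining $\chi$ may be relaxed to "$\ge$". Linear programming duality then gives $w\in\Delta$ with $w(A)\le1/\chi$ for all $A\in\mathcal F$. Take $\beta=w$. For a feasible $x$ with support $A$ and $w(A)>0$, Jensen's inequality gives
$$\sum_iw_i(1-e^{-x_i})\le w(A)\big(1-e^{-1/w(A)}\big)\le\frac{1-e^{-\chi}}{\chi},$$
because $t(1-e^{-1/t})$ is increasing.

Finally, take $\omega$ pairwise conflicting products, let $i_0$ be one of them, and put $Z=\omega+\frac1{e-1}$. Set $\beta_{i_0}=1$ and $w_{i_0}=\frac e{(e-1)Z}$. Give weight $w_i=1/Z$ to each of the other $\omega-1$ products. A compatible bundle contains at most one of these products, and $x_{i_0}\le1$. Hence $\Gamma(w,\beta)\le1/Z$. ∎

**Proof of Lemma 2.** A random RR set meets $T$ with probability $\sigma_i(T)/n\ge|T|/n$. By the Chernoff bound, the estimate fails for a given $i$ and nonempty $T$ with probability at most
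$$2\exp\big(-\varepsilon^2\theta|T|/(3n)\big)\le2(4qn^{l+1})^{-|T|}.$$
There are at most $n^k$ sets of size $k$. So the total failure probability is at most $q\sum_{k\ge1}2(4qn^l)^{-k}\le n^{-l}$. ∎

**Proof of Theorem 1.** The running time is polynomial because $q$ and $\varepsilon$ are fixed. Assume the event of Lemma 2. The greedy guarantee [15] gives, for every nonempty $T$,
$$\hat\sigma_i(Z_{i,k})\ge(1-e^{-k/|T|})\,\hat\sigma_i(T).\tag{1}$$

Let $(S_1^*,\dots,S_q^*)$ be optimal, and put $k_i^*=|S_i^*|$ and $W=\sum_ip_i\hat\sigma_i(S_i^*)$. By Lemma 1, $W\ge(1-\varepsilon)\mathit{OPT}$. We may assume $W>0$. Put $w_i=p_i\hat\sigma_i(S_i^*)/W$.

Call $i$ *large* if $k_i^*>1/\varepsilon$, and *small* otherwise. Let $B'$ be the total cost of the large products in the optimal solution. Put $\beta_i=c_ik_i^*/B'$ for large $i$ and $\beta_i=0$ for small $i$. If no product is large, choose $\beta\in\Delta$ arbitrarily.

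By Definition 3, there is $x\ge0$ with support $A\in\mathcal F$ such that $\sum_i\beta_ix_i\le1$ and $\sum_iw_i(1-e^{-x_i})\ge\tau-\varepsilon$. Set
$$k_i=\begin{cases}k_i^*& i\in A\text{ small},\\ \min\{n,\lfloor x_ik_i^*\rfloor\}& i\in A\text{ large},\\ 0& i\notin A.\end{cases}$$
The small products cost at most $B-B'$ and the large ones at most $B'$. So Step 3 considers this vector.

If $i\in A$ is small or $k_i=n$, then $\hat\sigma_i(Z_{i,k_i})\ge\hat\sigma_i(S_i^*)$. For the remaining $i\in A$ we have $k_i/k_i^*\ge x_i-\varepsilon$, and (1) gives $\hat\sigma_i(Z_{i,k_i})\ge(1-e^{-x_i}-\varepsilon)\hat\sigma_i(S_i^*)$. Hence the output has estimated profit at least $(\tau-2\varepsilon)W$. Its support is compatible, so Lemmas 1 and 2 show that its true profit is at least
$$(\tau-2\varepsilon)\frac{1-\varepsilon}{1+\varepsilon}\mathit{OPT}\ge(\tau-4\varepsilon)\mathit{OPT}.\qquad∎$$

**Proof of Lemma 3.** Choose constants in the following order:

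- an integer $g\ge1+3/\delta$, and an integer $J$ with $(1-1/g)^J\le\delta/3$;
- $\nu=\delta/g$, and an integer $s$ with $(1-\nu/16)^s\le\delta$;
- $\mu=1/\lceil s/\delta\rceil$, and an integer $t$ with $\Pr[\mathrm{Bin}(t,\nu/2)\ge1/\mu]\ge1/2$;
- $\eta=\min\{\delta/(3g^2J^2),\ \nu/(8t^2)\}$ and $d=(g+st)|\Sigma|$.

Let $X=U\times\Sigma$. We describe each list by sampling a member.

For $\mathcal H^+$, choose a uniform $v\in U'$, independent uniform neighbors $u_1,\dots,u_g$ of $v$, and a uniform map $\phi:\Sigma'\to[g]$. The member is
$$\{(u_j,\ell):j\in[g],\ \phi(\pi_{u_jv}(\ell))=j\}.$$

For $\mathcal H^-$, take the union of $s$ independent *pieces*. To form a piece, choose a uniform $v$ and independent uniform neighbors $u_1,\dots,u_t$. Choose $Y\subseteq\Sigma'$ by including each label independently with probability $\mu$. The piece is
$$\{(u_j,\ell):j\in[t],\ \pi_{u_jv}(\ell)\in Y\}.$$

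Listing all outcomes with their multiplicities takes polynomial time. By biregularity each $u_j$ is uniform on $U$, which proves (a).

For (b), let $\ell$ satisfy every edge, and take $T=\{(u,\ell(u)):u\in U\}$. A member of $\mathcal H^+$ contains $(u_j,\ell(u_j))$ for $j=\phi(\ell(v))$. A piece meets $T$ only if $\ell(v)\in Y$. Hence $f^+(T)=1$ and $f^-(T)\le s\mu\le\delta$.

For (c), first fix any labeling $\ell$ of $U$. For a uniform $v$ and independent uniform neighbors $u,u'$,
$$\Pr\big[\pi_{uv}(\ell(u))=\pi_{u'v}(\ell(u'))\big]\le\eta.\tag{2}$$
Indeed, label each $v$ by the projection from a random neighbor. The expected fraction of satisfied edges is then the left side of (2). By averaging, (2) also holds for random labelings.

Now fix $T$ and let $\Lambda_u=\{\ell:(u,\ell)\in T\}$.

*The first bound.* Put $z=\sum_{j=1}^g|\Lambda_{u_j}|$, so that $\mathbb E z=g|T|/k$. Say that $(v,u_1,\dots,u_g)$ *clashes* if $z\le J$ and the sets $\pi_{u_jv}(\Lambda_{u_j})$ are not pairwise disjoint.

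Label each $u$ uniformly from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty. For a clashing tuple, two of the $g$ projected labels agree with probability at least $J^{-2}$. By (2), a clash has probability at most $g^2J^2\eta\le\delta/3$.

If $z\le J$ and there is no clash, the member avoids $T$ with probability at least $(1-1/g)^z$ over $\phi$. If $z>J$, then $(1-1/g)^z\le\delta/3$. Therefore, by Jensen's inequality,
$$1-f^+(T)\ge\mathbb E(1-1/g)^z-\frac{2\delta}3\ge(1-1/g)^{g|T|/k}-\frac{2\delta}3\ge e^{-|T|/k}-\delta.$$
The last step uses $(1-1/g)^{gx}\ge e^{-x-x/(g-1)}\ge e^{-x}-1/(g-1)$ for $x\ge0$.

*The second bound.* Let $U_0=\{u:\Lambda_u\ne\emptyset\}$. Since $f^+(T)\le g|U_0|/k$, the hypothesis $f^+(T)\ge\delta$ gives $|U_0|\ge\nu k$. So at least a fraction $\nu/2$ of the vertices $v$ have at least a fraction $\nu/2$ of their neighbors in $U_0$. In a piece, at least $1/\mu$ of $u_1,\dots,u_t$ therefore lie in $U_0$ with probability at least $\nu/4$.

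Fix a labeling with $\ell(u)\in\Lambda_u$ on $U_0$. By (2), the $t$ projected labels are distinct except with probability $t^2\eta\le\nu/8$. When both events hold, the piece meets $T$ with probability at least $1-(1-\mu)^{1/\mu}\ge1/2$ over $Y$. Thus each piece meets $T$ with probability at least $\nu/16$, and $f^-(T)\ge1-(1-\nu/16)^s\ge1-\delta$. ∎

**Proof of Lemma 4.** Seed product $i$ at the set $T_i\subseteq X_i$ given by Lemma 3(b). The total cost is $\sum_ic_ik_i=B$.

In every chain of level $i$, the set $H_i^+$ meets $T_i$. In at least a fraction $1-q\delta$ of these chains, every $H_j^-$ avoids $T_j$. Such a chain sees only product $i$, so each leaf adopts it with probability $\alpha_i^{L+2}$. Its leaves earn $p_iN^i\alpha_i^{L+2}=w_i$ in expectation. Summing over the levels proves the lemma. ∎

**Proof of Lemma 5.** Let $S$ be any feasible solution. Then $|S^{(i)}|\le B/c_i=k_i/\beta_i$, and there are at most $kM^q/\beta_{\min}$ seeds in total. Every node earns at most
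$$\sum_jp_j\le\frac1{\alpha^{L+2}N}\le1,$$
and every chain has at most $D$ nodes.

*Step 1: misplaced seeds earn little.* Call a chain *tainted* if it contains a seed, or if it has an in-neighbor in some $X_j$ that is seeded with a product $i<j$.

By the choice of $Q$, the chains containing a seed and the nodes of $\bigcup_jX_j$ together earn at most $\delta Q$. By Lemma 3(a), the fraction of chains in any level that are tainted in the second way is at most
$$\sum_{i<j}\frac{k_i}{\beta_i}\cdot\frac d{k_j}\le\frac{q^2d}{M\beta_{\min}}.$$
By the choice of $M$, these chains earn at most $\delta Q$ over all levels.

An untainted chain of level $i$ sees only products $j\ge i$, and product $i$ can enter it only at $z_0$. Apart from adoptions of $i$ by its leaves, it earns at most
$$(L+1)\sum_jp_j+N^i\sum_{j>i}p_j\le\frac{L+2}{\alpha^{L+2}N}\le\delta.$$
Let $y_iQ$ be the expected profit from product $i$ on the leaves of untainted chains of level $i$. We have shown that
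$$\rho(S)\le\Big(\sum_iy_i+(q+2)\delta\Big)Q.\tag{3}$$

*Step 2: each product is limited by its coverage.* Put $T_i=S^{(i)}\cap X_i$. A leaf of an untainted chain of level $i$ adopts $i$ only if $H_i^+$ meets $T_i$. In addition, the leaf and all of $z_0,\dots,z_L$ must have thresholds at most $\alpha_i$. Hence such a chain contributes at most $w_i$, and
$$y_i\le w_if_i^+(T_i).\tag{4}$$

*Step 3: conflicts block products.* Call $i$ *active* if $f_i^+(T_i)\ge\delta$. Call $i$ *spoiled* if $i=\min C$ for some conflict $C$ whose other members are all active.

Let $i$ be spoiled through $C$, and put $C'=C\setminus\{i\}$. By Lemma 3(c), in all but a fraction $q\delta$ of the chains of level $i$, the set $H_j^-$ meets $T_j$ for every $j\in C'$. Consider an untainted chain of this kind.

At timestamp 2, each relay is exposed to all of $C'$, and possibly to other products, but not to $i$. With probability at least $1/q!$, it considers the products of $C'$ first. The bundle $C'$ is compatible because $C$ is minimal. So the relay owns $C'$ at the end of timestamp 2 with probability at least $\alpha^q/q!$. This event depends only on the relay's own ordering and on its thresholds for products other than $i$.

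To adopt $i$ later, the relay needs $\xi_{\cdot,i}\le a_i(C')$ if this event occurs, and $\xi_{\cdot,i}\le\alpha_i$ otherwise. This necessary condition has probability at most $\alpha_i(1-\gamma)$. It is independent across the relays, and independent of the thresholds of $z_0$ and the leaves. The chain therefore contributes at most $(1-\gamma)^Lw_i\le\delta w_i$. It follows that
$$y_i\le(q+1)\delta w_i\qquad\text{if $i$ is spoiled.}\tag{5}$$

*Step 4: the remaining products play the game.* Let $A$ be the set of active products that are not spoiled. If $A$ contained a conflict, its lowest-numbered member would be spoiled. Hence $A\in\mathcal F$.

Put $x_i=|T_i|/k_i$ for $i\in A$, and $x_i=0$ otherwise. Then $\sum_i\beta_ix_i\le c(S)/B\le1$. For $i\in A$, (4) and Lemma 3(c) give $y_i\le w_i(1-e^{-x_i}+\delta)$. For $i\notin A$, either (4) or (5) gives $y_i\le(q+1)\delta w_i$. Thus
$$\sum_iy_i\le\Gamma(w,\beta)+(q+1)\delta,$$
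and (3) completes the proof. ∎

**Proof of Theorem 2.** We first check that $w$ and $\beta$ can be chosen positive and rational. Replacing $w$ by $w'$ changes $\Gamma$ by at most $\|w-w'\|_1$. Suppose $\beta'\ge(1-\zeta)\beta$ coordinatewise. If $x$ is feasible for $\beta'$, then $(1-\zeta)x$ is feasible for $\beta$. By concavity, $\Gamma(w,\beta')\le\Gamma(w,\beta)/(1-\zeta)$. So any nearly optimal pair can be perturbed as required.

By Lemmas 4 and 5, it is NP-hard to distinguish $\mathit{OPT}\ge(1-q\delta)Q$ from $\mathit{OPT}\le(\tau+(2q+4)\delta)Q$. Choose $\delta$ so that
$$(\tau+\varepsilon)(1-q\delta)>\tau+(2q+4)\delta.$$
The costs and profits depend only on the rule and $\delta$.

Each chain has constant size, and the adoptions of its in-neighbors are determined by $S$. Hence $\rho(S)$ can be computed exactly in polynomial time on these networks. Evaluating the output of a $(\tau+\varepsilon)$-approximation algorithm distinguishes the two cases, with one-sided error if the algorithm is randomized. ∎

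**Proof of Corollary 1.** Compute greedy sets of the prescribed sizes, and launch the compatible bundle with the largest estimated profit. Averaging with an optimal $\lambda$ shows that this bundle carries at least a fraction $1/\chi$ of the total estimate. Lemmas 1 and 2 and inequality (1) give the ratio $(1-1/e)/\chi-O(\varepsilon)$.

For hardness, use the construction with $\beta_i=1/q$ and budgets $k_i=M^ik$. Take a positive rational $w\in\Delta$ with $w(A)\le1/\chi+\delta$ for all $A\in\mathcal F$. Lemma 4 is unchanged. Every solution within the separate budgets also satisfies $c(S)\le B$, so the proof of Lemma 5 applies. Now $x_i\le1$ in Step 4, so $\Gamma(w,\beta)$ can be replaced by $(1-1/e)(1/\chi+\delta)$. ∎

**Proof of Theorem 3.** *Algorithm.* Each edge is tried at most once, so all products can share one live-edge graph and one spread function $\sigma$. Number the products so that $p_1\ge\dots\ge p_q$, put $p_{q+1}=0$, and define
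$$\Phi(S)=\sum_i(p_i-p_{i+1})\,\sigma(S^{(1)}\cup\dots\cup S^{(i)}).$$
This is the expected profit if every node adopts the best product whose seeds can reach it. So no schedule earns more than $\Phi(S)$.

Conversely, suppose $S$ uses at most $h$ products. Keep each seed only for its best product, and launch the products in order of decreasing profit, $n$ timestamps apart. After each launch, the adopters are exactly the nodes reachable from the seeds used so far. This schedule earns $\Phi(S)$. By Lemma 2, it suffices to maximize the estimate $\hat\Phi$ obtained from $\theta$ RR sets.

Enumerate all bundles $A$ with $|A|\le h$. For each $j\in A$, enumerate either an explicit seed set of size at most $1/\varepsilon$, or an integer $k_j\le n/\varepsilon$. Keep the choices that fit the budget. In the second case, the seeds of $j$ will be $k_j$ independent draws from a distribution $y_j$ on $V$. We find these distributions by convex rounding, as in Dughmi et al. [8].

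For an RR set $P$, let $e_i(P)=0$ if an explicit seed set of some product $j\le i$ meets $P$. Otherwise let $e_i(P)=\exp(-\sum_{j\le i}k_jy_j(P))$, where the sum is over products of the second kind. Then
$$\mathbb E\hat\Phi\ge\Psi(y):=\frac n\theta\sum_P\sum_i(p_i-p_{i+1})(1-e_i(P)).$$
The function $\Psi$ is concave, so it can be maximized within a factor $1-\varepsilon$ in polynomial time. Fix the draws by the method of conditional expectations, and return the best solution found.

To analyze this, let $S^*=(S_1^*,\dots,S_q^*)$ be the seed sets of an optimal solution. Let $u_j$ be $n/\theta$ times the number of RR sets that meet $S_j^*$ and no earlier seed set. Then $W:=\hat\Phi(S^*)=\sum_jp_ju_j$. Put $w_j=p_ju_j/W$, and obtain $\beta$, $x$ and $A\in\mathcal F_h$ as in the proof of Theorem 1.

For small $j\in A$, take the explicit set $S_j^*$. For large $j\in A$, take $k_j=\lfloor\min\{x_j,1/\varepsilon\}k_j^*\rfloor$ and let $y_j$ be uniform on $S_j^*$. This choice fits the budget. If $P$ is counted in $u_j$ with $j\in A$, then $e_i(P)\le e^{-x_j}+2\varepsilon$ for all $i\ge j$. Consequently,
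$$\Psi(y)\ge\sum_{j\in A}p_ju_j(1-e^{-x_j}-2\varepsilon)\ge(\tau(\mathcal F_h)-3\varepsilon)W.$$
Rescaling $\varepsilon$ gives the claimed ratio.

*Hardness.* Use the construction of Section 5.2 for pure competition, but choose $w,\beta$ nearly optimal for $\mathcal F_h$. The solution in Lemma 4 needs only one date. Steps 1 and 2 of Lemma 5 do not depend on timing.

In Step 3, call $i$ spoiled if some active $j>i$ has the same launch timestamp $t$. In all but a fraction $\delta$ of the chains of level $i$, the relay $z_1$ is exposed to $j$ at timestamp $t+1$, and so owns a product by then. In an untainted chain, product $i$ cannot reach $z_1$ before timestamp $t+2$. Hence (5) holds. The active unspoiled products have distinct launch dates, so they form a member of $\mathcal F_h$. Step 4 and the proof of Theorem 2 now apply. ∎

**Proof of Proposition 2.** It suffices to bound $\hat\Phi(S)$ for every feasible $S$. Discard products with $c_i>B$. If one product is at least as profitable as another and costs no more, moving the other's seeds to it keeps feasibility and does not lower $\hat\Phi$. So we may assume that both $p_i$ and $c_i$ decrease with $i$. Then $K_i=\lfloor B/c_i\rfloor\ge B/(2c_i)$ is nondecreasing.

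Let $F(k)$ be the estimated spread of the first $k$ greedy nodes, constant for $k\ge n$. Put $F'(k)=F(k+1)-F(k)$. Submodularity shows that $F'$ is nonincreasing, that $F'(k)\le F(k)/k$, and that $\hat\sigma(T)\le F(k)+|T|F'(k)$ for every $T$. With $Z=\max_ip_iF(K_i)$,
$$\begin{aligned}\hat\Phi(S)&\le\sum_i(p_i-p_{i+1})\Big(F(K_i)+F'(K_i)\sum_{j\le i}|S^{(j)}|\Big)\\&\le Z\sum_i\frac{p_i-p_{i+1}}{p_i}+\sum_j|S^{(j)}|\,p_jF'(K_j)\\&\le Z(1+\ln R)+Z\sum_j\frac{|S^{(j)}|}{K_j}\le Z(3+\ln R).\end{aligned}$$
The bound $1+\ln R$ on the first sum is the one used in [4]. Lemma 2 completes the proof. ∎
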